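# An Exact Lower Bound on the Oracles for Learning Kolmogorov-Easy Circuit Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Call an oracle *sufficient* if it lets a deterministic polynomial-time algorithm learn Kolmogorov-easy circuit expressions from membership queries. We determine exactly which languages are polynomial-time Turing reducible to all sufficient oracles, and prove that a weakest sufficient oracle exists if and only if non-adaptive access to NP is enough for learning. We also construct a relativized world, with E = NE and P ≠ NP, in which every sufficient oracle in PSPACE is PSPACE-complete, although for each $\varepsilon>0$ two sufficient oracles decidable in space $2^{n^\varepsilon}$ have only P in common.

## 1 Results

This note studies how far the oracle in a known learning algorithm can be weakened. The algorithm, due to Balcázar, Buhrman and Hermo, learns circuit expressions [WG94] of logarithmic time-bounded Kolmogorov complexity. Balcázar and Buhrman later tied the problem to hypothesis Q of Allender and Watanabe [AW90], which says that accepting computations of NE machines can be found in deterministic time $2^{O(n)}$. Their results are as follows.

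**Theorem 1 ([BBH95, BB95])** *Kolmogorov-easy circuit expressions are learnable in polynomial time from membership queries and an NP oracle. The oracle can be dropped exactly when Q holds. If non-adaptive access to it is enough, then E = NE implies Q.*

Impagliazzo and Tardos [IT89] built a world where E = NE and Q fails, so in that world the access must be adaptive. This limits the way in which the oracle is used. It leaves open how much the oracle has to know. The proofs in [BB95] show that it must decide the tally sets in NP, but when E = NE these are in P anyway.

We prove three things about this question.

- The languages that every sufficient oracle computes are those with *certifiable circuits*, a class V defined below. Two sufficient oracles already have nothing else in common (Theorem 5). Relative to some oracle, V is larger than P even though E = NE (Theorem 10).
- This lower bound is attained by a single sufficient oracle if and only if non-adaptive access to NP is enough (Theorem 6). Thus the intermediate case of [BB95] has an exact characterization that does not mention adaptivity. Likewise, all sufficient oracles are NP-hard if and only if NP has a sparse Turing-complete set (Theorem 7).
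- In some relativized world where E = NE and Q fails, all sufficient oracles in PSPACE are PSPACE-complete, and yet no language outside P is computed by all sufficient oracles (Theorem 8). Each of these two properties strengthens the separation of [IT89].

The closest related work is the following. Jockusch and Soare [JS72] proved that every nonempty $\Pi^0_1$ class of sets has two members that compute only recursive sets in common. Theorem 5 is a resource-bounded relative of that result and of Spector's exact pairs [Spe56]; see [Lad75, Amb84] for related constructions in the polynomial-time degrees. Beame et al. [BCE+98] showed that certain black-box total search problems are not equivalent to any decision problem. Kadin [Kad89] gave worlds where P ≠ NP and NP has a sparse Turing-complete set. All sufficient oracles are NP-hard in those worlds, but E = NE fails in them. We use the census technique [HIS85, Kad89] throughout.

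We now fix the model. An expression is *$c$-easy at $n$* if the universal machine prints it within $n^c$ steps from a seed of length at most $c\log n$. A learner for $c$ receives $0^n$, $n\ge2$, and asks membership queries about a target that is $c$-easy at $n$. It must output an expression that agrees with the target on all words of length at most $n$. We use only two facts about expressions: they can be evaluated in polynomial time, and every circuit is one.

A set $X$ is *sufficient* if for every $c$ there is a deterministic polynomial-time learner with oracle $X$. The expressions have no access to $X$. We say that $X$ *computes* $L$ if $L\in\mathrm P^X$, and hardness and completeness always refer to these reductions. A sufficient oracle is *weakest* if all sufficient oracles compute it. As in [BB95], a *non-adaptive* learner sends its oracle queries in one batch, and may ask membership queries before and after. The empty input is ignored when languages are compared.

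Let $N_1,N_2,\dots$ be the nondeterministic machines. Fix a standard polynomially bounded coding of tuples of integers, in which the code is at least as large as each component. The set
$$U=\{0^{\langle e,m,t\rangle} : 1\le e,m\le t,\ N_e \text{ accepts } 0^m \text{ within } t \text{ steps}\}$$
is in NP and computes every tally set in NP.

A *table of order $t$* has an entry of $t+1$ bits for each pair $1\le e,m\le t$. The entry gives a sequence of choices that makes $N_e$ accept $0^m$ within $t$ steps if there is one, and is blank otherwise. Tables can be recognized in polynomial time with oracle $U$. The lexicographically first table $\lambda_t$ can be found in time polynomial in $t$ with an NP oracle.

A *selection* is a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ in which $\sigma_t$ is a table of order $t$. A *prefix* is a finite initial part of a selection. As an oracle, $\sigma$ is the set of words $0^{\langle t,j\rangle}$ such that bit $j$ of $\sigma_t$ is 1. A computation of $h$ steps therefore reads only $\sigma_1,\dots,\sigma_h$.

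The first lemma restates the arguments behind Theorem 1 in these terms.

**Lemma 2** *A set is sufficient if and only if it computes some selection. Non-adaptive access to NP is enough for learning if and only if $U$ is sufficient.*

**Proof:** A length $n$ and two seeds can be coded by an integer between $n$ and $n^{O(1)}$. So a selection supplies, for every two candidate expressions, a word of length at most $n$ on which they differ, if there is one. The learner asks about all these words and outputs any candidate consistent with the answers.

Conversely, let $C_{e,m,t}$ be a circuit with $t$ inputs that accepts the accepting choice sequences of $N_e$ on $0^m$. For a suitable $c$, these circuits and the constant-zero circuit are all $c$-easy at $t$. Run the learner on $0^t$ and answer no to every membership query. If $C_{e,m,t}$ accepts none of the queries, this is also the run with target $C_{e,m,t}$, so $C_{e,m,t}$ accepts nothing. The queries therefore yield a table of order $t$.

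If this learner is non-adaptive and its oracle is in NP, the words $0^{\langle t,j\rangle}$ such that the $j$th oracle query of the run is answered yes form a tally set in NP. Then $U$ computes a selection. In the other direction, a learner with oracle $U$ can ask at the outset about all tally words within its time bound. $\square$

**Lemma 3** *Let $G$ be a nondeterministic polynomial-time oracle machine. The set of words $0^m$ accepted by $G^U$ is in $\mathrm P^U$. With any sufficient oracle, an accepting path of $G^U(0^m)$ can be found in polynomial time when one exists.*

**Proof:** Let $p$ bound the running time of $G$. On input $0^{\langle m,j\rangle}$, a machine $G'$ guesses $j$ distinct words of length at most $p(m)$, with proofs that they are in $U$. It then simulates $G(0^m)$ with this finite set as the oracle. When $j$ is the true number of such words, the simulation is faithful. Oracle $U$ finds this $j$ and decides whether $G'$ accepts. A selection computes $U$ and also supplies an accepting path of $G'$. $\square$

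A language $L$ has *certifiable circuits* if there is a nondeterministic polynomial-time machine $G$ such that, for every $m$, the computation $G^U(0^m)$ has an accepting path, and every accepting path prints a circuit for $L\cap\{0,1\}^m$. Let V be the class of these languages. Clearly $\mathrm P^U\subseteq\mathrm V\subseteq\mathrm{P/poly}$. Apart from the oracle $U$, this is the notion of untrusted advice that is checked independently of the input; see [AD14] and the related classes of [GM15].

**Lemma 4** *Let $R$ be a polynomial-time oracle machine and $L$ a language. Suppose that from $0^m$ one can compute, in polynomial time with oracle $U$, a prefix $\rho_m$ such that $R^\sigma$ agrees with $L$ on $\{0,1\}^m$ for every selection $\sigma$ extending $\rho_m$. Then $L\in\mathrm V$.*

**Proof:** Compute $\rho_m$, guess the remaining tables within reach of $R$, and check them with $U$. Print a circuit that simulates $R$ with these tables built in. $\square$

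We can now prove the exact lower bound.

**Theorem 5** *A language is computed by all sufficient oracles if and only if it is in* V. *Moreover, for every $\varepsilon>0$ there are sufficient tally sets $X$ and $Y$, decidable in time $O(2^{n^\varepsilon})$ with an NP oracle, such that $\mathrm P^X\cap\mathrm P^Y=\mathrm V$.*

**Proof:** By Lemma 3, every sufficient oracle computes every language in V. It remains to build two selections $\sigma,\tau$ with $\mathrm P^\sigma\cap\mathrm P^\tau\subseteq\mathrm V$, and to bound their complexity.

List all pairs of deterministic oracle machines as $(R_i,R_i')$, $i\ge1$, each pair infinitely often. Clock the $i$th pair at $(m+1)^{i^2}$ steps on inputs of length $m$. Put $h_t=2^{t^4}$.

At stage $t$ the tables of order less than $t$ have been fixed. A *candidate* is a pair $(\sigma',\tau')$ of prefixes of length $h_t$ that extend them. Its *score* is $(s_1,\dots,s_t)$, where $s_i$ is the least $m\ge1$ such that $(m+1)^{i^2}\le h_t$ and the machines $R_i^{\sigma'}$ and $R_i'^{\,\tau'}$ differ on a word of length $m$. If there is no such $m$, then $s_i=\infty$. Consider the candidates of lexicographically least score. Let $(\sigma_t,\tau_t)$ be the lexicographically first pair of tables that occurs at position $t$ in one of them.

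We first check that stages $1,\dots,t$ take time $h_t^{O(1)}$ with oracle $U$. Coordinate $i$ of the score has at most $h_t^{1/i^2}$ possible values, so there are at most $h_t^2$ possible scores. A pair of prefixes of length $t$ has $O(t^4)$ bits. Hence $t$, such a pair, and a possible score $v$ can be coded together by an integer between $h_t$ and $h_t^{O(1)}$.

Ask whether the pair has an extension to length $h_t$ whose score is at most $v$ in every coordinate. This is a tally question in $\mathrm{NP}^U$: guess the tables, check them, and guess a word of disagreement for each finite $v_i$. By Lemma 3 it is in $\mathrm P^U$. Asking it for all $v$ and all choices of the two tables of order $t$ carries out stage $t$.

Now fix $i$. Take a best candidate at stage $t$ that contains $(\sigma_t,\tau_t)$. Any extension of it is a candidate at stage $t+1$, and none of its first $t$ score coordinates increases. So for $t\ge i$ the first $i$ coordinates of the best score are lexicographically nonincreasing. They eventually take a constant value $(v_1,\dots,v_i)$.

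Choose $t_0$ beyond that point, with $t_0\ge(v_j+1)^{j^2}$ for every finite $v_j$. At a stage $t>t_0$, if $v_j$ is finite, the computations of the $j$th pair on lengths up to $v_j$ read only fixed tables. Hence every candidate has $s_j=v_j$. The first $i$ coordinates of every candidate are thus at most $v_1,\dots,v_i$ respectively, and by minimality they are equal to these values.

Suppose that $R_i^\sigma$ and $R_i'^{\,\tau}$ decide the same language $L$. A finite $v_i$ would give a disagreement that uses only fixed tables, so $v_i=\infty$. Given $m$, let $t>t_0$ be least with $h_t\ge(m+1)^{i^2}$. For every selection $\sigma'$ extending $\sigma_{<t}$, the pair $(\sigma',\tau)$, cut at length $h_t$, is a candidate and has $s_i=\infty$. So $R_i^{\sigma'}$ agrees with $L$ on $\{0,1\}^m$.

Either $t=t_0+1$ or $h_{t-1}<(m+1)^{i^2}$. In both cases $\sigma_{<t}$ can be computed with $U$ in time polynomial in $m$. Lemma 4 gives $L\in\mathrm V$.

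Finally, $\sigma$ and $\tau$ are decidable in time $2^{O(n^4)}$ with oracle $U$. Obtain $X$ and $Y$ from them by replacing each word $0^q$ with $0^{q^d}$, for an integer $d>4/\varepsilon$. $\square$

When is the bound attained by one oracle? The answer is the non-adaptive case of Theorem 1. Outside that case, even countably many sufficient oracles cannot serve as a basis for the rest.

**Theorem 6** *The following are equivalent.*

1. *Kolmogorov-easy circuit expressions can be learned in polynomial time with non-adaptive access to an NP oracle.*
2. *There is a weakest sufficient oracle.*
3. *Every two sufficient oracles compute a common sufficient oracle.*
4. *There is a countable family of sufficient oracles such that every sufficient oracle computes a member of the family.*

*When they hold, $U$ is a weakest sufficient oracle.*

**Proof:** Under (1), $U$ is sufficient by Lemma 2, and every selection computes it. This gives (2), and (2) implies (3) and (4).

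For the converses it is enough to find a sufficient oracle in V. Indeed, V is closed under polynomial-time Turing reductions by Theorem 5, so it then contains a selection. A tally set in V is in $\mathrm{NP}^U$, and hence in $\mathrm P^U$ by Lemma 3. So $U$ is sufficient, which is (1).

Under (3), the pair of Theorem 5 computes a sufficient oracle in V.

Under (4), suppose that no member $Z_j$ of the family is in V. Build a selection by finite extensions, treating in turn each pair of an index $j$ and a polynomial-time machine $R$. Apply Lemma 4 with $\rho_m$ equal to the current prefix for all $m$. It shows that some selection extending this prefix makes $R$ differ from $Z_j$ on some word. Fix enough of that selection to preserve the computation. The resulting selection is sufficient and computes no $Z_j$, a contradiction. $\square$

Condition (1) holds if E contains a language that needs SAT-oracle circuits of size $2^{\Omega(n)}$ at all large lengths, since witnesses can then be found with non-adaptive NP queries [KvM02]. Under that hypothesis, the oracle of Theorem 1 can be weakened to $U$ and no further.

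At the other extreme, could it be that nothing short of an NP-hard oracle is sufficient? The next theorem says exactly when this happens. By [Kad89], it happens only if the polynomial hierarchy collapses.

**Theorem 7** *All sufficient oracles are NP-hard if and only if NP has a sparse Turing-complete set. Suppose it has none, and let $g\ge1$ be a nondecreasing unbounded integer function computable in polynomial time from $0^n$. Then some sufficient oracle that is not NP-hard is decidable in time $n^{O(g(n))}$ with an NP oracle.*

**Proof:** Every sparse set in NP is in V. To see this, use $U$ to count its words of length $m$, guess that many distinct words with proofs of membership, and print a circuit for them. So a sparse Turing-complete set makes all sufficient oracles NP-hard.

Assume there is no such set. Then $\mathrm{SAT}\notin\mathrm V$. Otherwise SAT would be a weakest sufficient oracle, and by Theorem 6 the tally set $U$ would compute it.

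Code formulas so that substituting a constant for a variable never increases the length. A machine is *caught* at a formula $\varphi$ if its answer on $\varphi$ is not the disjunction of its answers on the two substitutions for the first variable. If $\varphi$ has no variables or is malformed, being caught means giving the wrong answer. A machine that is not caught at any word of length at most $m$ decides SAT up to that length.

Let $R_i$ range over all deterministic oracle machines, each infinitely often, now with clock $(m+1)^i$. We build $\sigma$, starting with $i=t=1$. At stage $t$, put $h=t^{g(t)}$. Ask whether some prefix of length $h$ extending $\sigma_{<t}$ lets $R_i$ be caught at a word $\varphi$ with $(|\varphi|+1)^i\le h$. Once the relevant part of $U$ is known, this is an NP question.

If the answer is yes, find such a prefix, adopt it, and go to stage $h+1$ with index $i+1$. Otherwise put $\sigma_t=\lambda_t$ and go to stage $t+1$ with the same index. This meets the time bound. If every index is eventually passed, $\sigma$ does not compute SAT.

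Suppose that index $i$ is never passed. Then $\sigma_t=\lambda_t$ for all large $t$. For large $m$, let $t$ be least with $t^{g(t)}\ge(m+1)^i$, so that $t=m^{o(1)}$. The negative answer at stage $t$ shows that $R_i$ decides SAT up to length $m$ with any selection extending $\sigma_{<t}$. Moreover, $\sigma_{<t}$ can be computed with SAT queries of length $t^{O(1)}\le m/2$.

This gives a recursive way to certify circuits for SAT up to length $m$. First obtain circuits up to length $m/2$, and use them to compute $\sigma_{<t}$. Then guess and check the remaining tables, and print circuits that simulate $R_i$. The procedure takes nondeterministic polynomial time with oracle $U$. So $\mathrm{SAT}\in\mathrm V$, a contradiction. $\square$

We turn to examples. In a relativized world all machines, including the one that expands seeds, have access to a base oracle $A$, and circuits and formulas may contain $A$-gates. Queries count towards space bounds. Everything proved above relativizes in this sense.

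**Theorem 8** *There is a recursive oracle relative to which E = NE, Q fails, and the following hold.*

(a) *A set in PSPACE is sufficient if and only if it is PSPACE-complete. In particular, a set in NP is sufficient if and only if it is NP-complete.*

(b) *Some language in $\mathrm{NP}-\mathrm P$ is computed by every sufficient oracle in $\bigcap_{\varepsilon>0}\mathrm{DSPACE}(2^{n^\varepsilon})$.*

(c) $\mathrm V=\mathrm P$.

The oracle will hide a set of *keys*, and a sufficient oracle has to find one of them. Each key has a *record*. Whenever a space-bounded machine finds a key, we write the answers to PSPACE questions into its record. The difficulty is that the oracle must also publish the answers to all tally NP questions, and these might point to the keys we have modified. We deal with this by first planting so many decoys that a few modifications do not change those answers at all.

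Here is the layout. Put $t_h=2^{2^h}$ for $h\ge0$. For $1\le e,m\le t_h$ and $1\le|z|\le t_h$, reserve words $\alpha(h,e,m)$, $\beta(h,e,m)$ and $\gamma(h,e,z)$ of *level* $h$. They are longer than $t_h$ and computable in time polynomial in $t_h$. Also reserve polynomial-time computable words $\delta(z)$, longer than $z$, and $\kappa(w,z)$, longer than $wz$. All these words are distinct, and no other word is in $A$.

A *run of $(h,e,m)$* is an accepting computation of $N_e^A(0^m)$ with at most $t_h$ steps. Its *circuit* is its output, read as an oracle circuit with $m$ inputs, or the constant 0 if the output is malformed. Evaluating this circuit takes at most $t_h$ queries, each of length at most $t_h$. We impose three rules.

- $\alpha(h,e,m)\in A$ if and only if $(h,e,m)$ has a run.
- $\beta(h,e,m)\in A$ if and only if the circuits of two of its runs differ on some input.
- $\gamma(h,e,z)\in A$ if and only if $\beta(h,e,|z|)\notin A$ and the circuit of some run of $(h,e,|z|)$ accepts $z$.

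All three conditions are determined by the words of length at most $t_h$. We call the $\alpha$ and $\beta$ words *flags*, and say that a flag is *raised* if it is in $A$.

Let $n_1=2^{10}$ and $n_{i+1}=2^{n_i}$. A *window* is an interval $[n,T]$ with $n=n_i$ and $T=2^{n/32}$. Note that $T=t_H$ for some $H$.

Let $M_1,M_2,\dots$ be the deterministic oracle machines. Let $K$ consist of the words $\langle e,u\rangle 10^s$ such that $M_e^A$ accepts $u$ in space $s$. Whether $z\in K$ depends only on words of length at most $|z|$. The fourth rule is this.

- $\delta(z)\in A$ if and only if $z\in K$ and $|z|$ lies in no window.

The word $\kappa(w,z)$ may be in $A$ only if $|w|=n$ and $|z|\le T$ for a window $[n,T]$. These are the words we are free to choose. Call each $w\in\{0,1\}^n$ a *position*. Its *record* is the set of $z$ with $\kappa(w,z)\in A$. A position is *blank* if its record is empty, and a *key* if its record contains the empty word. A *filling* of the window assigns a record to every position. The fillings determine $A$ by induction on length.

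Consider one window, with the earlier ones already filled. The words of length at most $T$ and the flags of levels $0,\dots,H$ depend only on the filling of this window. The $\delta$ words of length at most $T$ do not depend even on that.

**Lemma 9** *There are a set $F$ of positions and a filling $x$, blank on $F$, with the following properties. Fewer than $2^{n-1}$ positions are in $F$ or non-blank in $x$. Every filling that is blank on $F$ and differs from $x$ in at most $3T$ positions raises the same flags of levels $0,\dots,H$ as $x$.*

**Proof:** The *census* of a filling is $(c_0,\dots,c_H)$, where $c_h$ is the number of raised flags of level $h$. Censuses are ordered lexicographically. Since $\prod_{h\le H}t_h=T^2/2$, their number is at most
$$\prod_{h\le H}(2t_h^2+1)\le\prod_{h\le H}t_h^4<T^8 .$$

We first show that the raised flags of any filling $x$ have a small certificate. Put $d_0=2$ and $d_{h+1}=4t_hd_h$. As $4t_h\le t_h^3$, we have $d_{H+1}<T^6$. We claim the following for every $h\le H$ and every word $v$ of length at most $t_h$. There are at most $d_h$ positions such that $v$ keeps its value under every filling that agrees with $x$ on these positions and on all flags of levels below $h$.

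We use induction on $h$. A $\kappa$ word of this window needs one position. A flag of length at most $t_h$ has level below $h$, so it needs none. The only other words that can depend on the filling are the words $\gamma(j,e,z)$ with $j<h$.

If the corresponding $\alpha$ flag is not raised, or the corresponding $\beta$ flag is raised, the flags alone keep this word out of $A$. Otherwise choose a run and evaluate its circuit on $z$. This reads at most $2t_j$ words of length at most $t_j$, and by induction $2t_jd_j\le d_h$ positions preserve them. The run and its value on $z$ then survive. Since $\beta$ is still not raised, all runs give this value. This proves the claim.

A raised flag of level $h$ is witnessed by at most two runs and two evaluations, hence by at most $4t_h$ words of length at most $t_h$. So $d_{h+1}$ positions keep it raised, provided the lower flags do not change. There are at most $T^3$ flags in all. Taking the union over the raised ones gives a set $D(x)$ of at most $k=T^9$ positions such that

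$(*)$ a filling that agrees with $x$ on $D(x)$ has either the same flags as $x$ or a greater census.

Indeed, at the lowest level where the flags differ, every flag raised by $x$ is still raised.

Now put $q=(k+1)(3T+1)$ and $F_1=\emptyset$. For $j=1,\dots,qT^8$, let $x_j$ have the greatest census among the fillings blank on $F_j$. Put $D_j=D(x_j)$ and $F_{j+1}=F_j\cup D_j$. Altogether this uses at most $kqT^8\le8T^{27}<2^{n-1}$ positions. The censuses of the $x_j$ are nonincreasing, so there is a block of $q$ consecutive indices with the same census. Let $j_0$ be its first index.

Let $S_j$ be the set of positions in $D_j$ that are non-blank in $x_j$. For $i<j$ we have $S_j\cap D_i=\emptyset$, so the sets $S_j$ are pairwise disjoint. Join indices $i<j$ of the block if $S_i$ meets $D_j$. Each $j$ has at most $k$ smaller neighbours, so this graph can be coloured with $k+1$ colours. Some colour class $J$ has at least $3T+1$ members, and $S_i\cap D_j=\emptyset$ for all distinct $i,j\in J$.

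Let $x$ agree with $x_j$ on $S_j$ for each $j\in J$, and be blank elsewhere. Put
$$F=F_{j_0}\cup\bigcup_{j\in J}(D_j-S_j).$$
Then $x$ is blank on $F$, and the size bound holds.

Let $y$ be blank on $F$ and differ from $x$ in at most $3T$ positions. For some $j\in J$, none of the differences lies in $S_j$. Both $x$ and $y$ then agree with $x_j$ on all of $D_j$. Both are blank on $F_{j_0}$, so neither has a greater census than $x_j$. By $(*)$, both have the flags of $x_j$. $\square$

**Proof of Theorem 8:** Fill the windows in order. In the window $[n,T]$, start from the filling $x$ of Lemma 9. For $e\le n$, let $u_e$ be the position whose $j$th bit, $0\le j<n$, tells whether $\alpha(H,e,n+j)$ is raised. Modify the filling in three steps.

1. Make $u_1,\dots,u_n$ blank.
2. Make some position outside $F\cup\{u_1,\dots,u_n\}$ a key.
3. For $\ell=n,\dots,T$ in turn, take every key $w$ that some $M_e$ with $e\le n$ outputs on $0^n$ in space $\ell$, using the current oracle. For each $z$ of length $\ell$, put $z$ in the record of $w$ if $z\in K$, and remove it otherwise.

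Iteration $\ell$ of step 3, and everything after it, changes only words longer than $\ell$. So the computations and the values of $K$ that it uses are final, and each $M_e$ contributes at most one key. Step 3 does not change which positions are keys, and keys lie outside $F$. At most $2n+1\le3T$ positions have been changed, so by Lemma 9 the flags are still those of $x$. The construction is effective, and it ensures the following.

(I) Every window has a key. None of the positions $u_e$, $e\le n$, read from the final flags, is a key.

(II) Suppose that $e\le n\le\ell$ and that $M_e^A(0^n)$ outputs a key $w$ in space $\ell$. Then for all $z$ with $\ell\le|z|\le T$, we have $\kappa(w,z)\in A$ if and only if $z\in K$.

From here on, all classes are taken relative to $A$.

Let $N_e$ run in polynomial time $p$. The least $t_h\ge\max(e,m,p(m))$ is polynomial in $m$, and $\alpha(h,e,m)$ tells whether $N_e$ accepts $0^m$. So all tally sets in NP are in P, which by padding gives E = NE.

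In particular $U\in\mathrm P$. The circuits of a language $L\in\mathrm V$ are therefore generated by some polynomial-time $N_e$ that does not use $U$. With $m=|z|$ and $h$ as above, $z\in L$ if and only if $\gamma(h,e,z)\in A$. This proves (c).

Next, no deterministic machine finds a key of every large window in time $2^{O(\sqrt n)}$. Given such a machine, let $N_e$ act as follows on $0^{n+j}$, where $n$ is a power of two and $0\le j<n$. It simulates the machine on $0^n$ and accepts if bit $j$ of the output is 1. In all large windows the output equals $u_e$, contrary to (I).

On the other hand, keys can be guessed and checked, so any sufficient oracle $X$ finds a key $w_n$ of each window in polynomial time. Hence the empty set is not sufficient, and Q fails by Theorem 1.

For (a), let $X\in\mathrm{PSPACE}$ be sufficient. Answering the queries to $X$ directly gives a machine $M_e$ that outputs $w_n$ in space $n^c$, for some $c\ge1$. Let $M_b$ decide a language in polynomial space $p$. To decide an input $u$ with oracle $X$, form $z=\langle b,u\rangle10^{p(|u|)}$. If $|z|$ lies in no window, ask for $\delta(z)$.

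If $|z|$ lies in a window $[n,T]$, compute $w_n$ with $X$. Append zeros to $z$, if necessary, to reach length $n^c$, and ask for $\kappa(w_n,z)$. In all but finitely many windows, $e\le n$ and $n^c\le T$, so the answer is correct by (II). Thus $X$ is PSPACE-hard. Conversely, every NP-hard set computes the selection $(\lambda_t)$ and is sufficient.

For (b), put $\ell(n)=2^{\lceil\sqrt n\rceil}$ and
$$L=\{(0^n,u,0^{\ell(n)}) : u\text{ is a prefix of a key of length }n\}.$$
This language is in NP. It is not in P, since otherwise prefix search would find keys in time $2^{O(\sqrt n)}$.

Let $X$ be a sufficient oracle as in (b). The queries used to find $w_n$ have length at most $n^c$ for some $c$. Deciding them in space $2^{m^\varepsilon}$, where $m$ is the query length and $\varepsilon<1/(2c)$, gives a machine that outputs $w_n$ in space $\ell(n)$ for large $n$.

An instance of $L$ can be rejected at once unless $n$ begins a window and $|u|\le n$. Otherwise it translates into a question "$z\in K$?" with $\ell(n)\le|z|\le\ell(n)^{O(1)}$. For large $n$ this length is at most $T$, and by (II) the word $\kappa(w_n,z)$ gives the answer. So $X$ computes $L$. $\square$

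In this world $\mathrm V=\mathrm P^U$, and by Theorem 6 the same equality holds whenever non-adaptive learning is possible. The next example shows that V can nevertheless be a strictly stronger lower bound than the tally sets in NP.

**Theorem 10** *There is a recursive oracle relative to which E = NE and $\mathrm V\ne\mathrm P$.*

**Proof:** Keep the windows and the flags, so that E = NE, and leave all $\gamma$ and $\delta$ words out of $A$. A filling is now a set $x\subseteq\{0,1\}^n$, and the positions outside it are blank. Put $\kappa(w,z)$ in $A$ if and only if $w$ and $z$ are distinct members of $x$. Such a word depends on two positions. Since we took $d_0=2$, Lemma 9 holds with the same proof.

Let $L$ be the union of the fillings. Each filling will have at least two members. At length $n$ one can then guess a pair with $\kappa(w,w')\in A$ and print the circuit that accepts $z$ when $z=w$ or $\kappa(w,z)\in A$. At lengths that do not begin a window, print the constant 0. So $L\in\mathrm V$.

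Assign each deterministic machine $M$ to infinitely many windows. In such a window take $F$ and $x$ from Lemma 9, and choose $z\notin F\cup x$. Simulate $M(z)$ for $T$ steps with the flags of $x$, answering no to the $\kappa$ words of this window. Let $Y$ be the set of positions other than $z$ that occur in those queries, so $|Y|\le2T$.

Remove $Y$ from $x$, and add two positions outside $F\cup Y\cup\{z\}$. Add $z$ as well if the simulation did not accept. At most $2T+3\le3T$ positions have changed, so the flags are unchanged. Every queried pair of distinct positions has a member in $Y$, so the negative answers were right. The simulation was therefore faithful, and $M$ does not decide $L$ on $z$ within $T$ steps. Hence $L\notin\mathrm P$. $\square$

We close by observing that the space bounds in Theorem 8 cannot be relaxed.

**Corollary 11** *In the world of Theorem 8, every sufficient oracle computed by SAT computes SAT in turn, but there is no weakest sufficient oracle. For every $g$ as in Theorem 7, some sufficient oracle decidable in space $n^{O(g(n))}$ is not NP-hard. For every $\varepsilon>0$, there are sufficient oracles $X,Y\notin\mathrm P$, decidable in space $2^{n^\varepsilon}$, with $\mathrm P^X\cap\mathrm P^Y=\mathrm P$.*

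**Proof:** The first claim follows from (a). A weakest sufficient oracle would lie in $\mathrm V=\mathrm P$, and no set in P is sufficient, because Q fails. Since $\mathrm V=\mathrm P\ne\mathrm{NP}$ and sparse sets in NP are in V, no sparse set is Turing-complete for NP. Now apply Theorem 7, and Theorem 5 with $\varepsilon/2$, noting that time $t$ with an NP oracle can be simulated in space $t^{O(1)}$. $\square$
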